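# Finitely Many Updates in Event-Triggered Control of SIS Spreading Processes: An Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many updates are made by the event-triggered controller that Hashimoto, Onoue, Ogura and Ushio proposed for the deterministic susceptible-infected-susceptible (SIS) model on a network. Each subpopulation revises its control inputs when its infected fraction $x_i$ has moved by $\sigma_ix_i+\eta_i$, where $\sigma_i,\eta_i\in(0,1)$. Call $\sigma$ *resonant* if $\log(1-\sigma)/\log(1+\sigma)$ is rational. No rational $\sigma$ is resonant.

We prove that if no $\sigma_i$ is resonant, then only finitely many updates occur over infinite time and the state converges. This holds on every directed network, for all admissible gains and all initial states. If one $\sigma_i$ is resonant, there are parameters for which the updates never stop. In the nonresonant case, while all infected fractions stay in $[\xi,1-\xi]$, the number of updates per node is bounded in terms of $\xi$ and the set of values $\sigma_i$ alone. This bound is independent of the size, topology, rates and control gains of the network, and it tolerates sufficiently small implementation errors. For a common $\sigma$, small $\eta_i$, comparable rates and prevalence at most $1/4$, we bound the worst-case count above and below by covering times of a circle rotation.

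## 1. Introduction

The control of epidemics on networks is commonly studied through the SIS model [1, 2]. Static allocations of resources can be optimized by geometric programming [3], and decentralized feedback can lower or eliminate endemic infection [4, 5, 6]. These feedback laws vary their inputs continuously, whereas public measures can be revised only occasionally. Hashimoto, Onoue, Ogura and Ushio [7] therefore brought event-triggered control [8] to the problem. They derived a sufficient condition for keeping prevalence below prescribed thresholds, together with geometric programs for choosing the gains.

The purpose of such a controller is to make few updates, but their number is not determined in [7]. That paper shows that inter-event times are positive, and notes that a node stops updating if its infection stays below the absolute triggering threshold. The typical outcome of containment, however, is a positive endemic level. Near that level, a tightening can overshoot and trigger a relaxation, which in turn triggers another tightening. We ask whether this cycle ever ends.

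The answer depends on the arithmetic of the relative triggering gain. Our contribution is threefold.

(i) We prove that the controller stops updating for all networks, admissible gains and initial states if and only if no relative triggering gain is resonant (Theorem 1). For example, $\sigma=0.6$ always leads to termination, whereas $\sigma=(\sqrt5-1)/2$ can cycle forever. No small-gain, symmetry or connectivity assumption is needed.

(ii) For nonresonant triggers drawn from a fixed finite set, and prevalence bounded away from $0$ and $1$, we bound the number of updates of each node independently of the network and the time horizon (Theorem 2). The bound survives small delays and fast periodic monitoring. If the infection rates vary, it grows at most linearly in their variation (Corollary 2).

(iii) For a common nonresonant trigger, small absolute thresholds, comparable rates and prevalence in $[\xi,1/4]$, we give upper and lower bounds on the worst-case count (Theorem 3). It is at most polynomial in $1/\xi$ for rational $\sigma$, and has exact order $1/\xi$ for the best choices of $\sigma$.

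Our results are related to the study of traffic in event-triggered systems. Event-separation results [9] bound the number of events per unit time, but not their total. Level-triggered loops are known to produce limit cycles [10], and Beschi et al. [11] characterized the parameters that avoid them for a symmetric send-on-delta PI controller and a first-order plant with dead time. In event-triggered estimation, transmissions can be shown to stop when the sampling error stays small [12]. Circle maps appear in [13, 14], where they describe the direction of the state of a planar linear system. Here the rotation comes from the trigger itself, and its irrationality ends the traffic. We know of no earlier theorem of this kind.

Several ingredients are classical. Incommensurate steps are known to yield dense reachable sets in quantized control [15]. Comparing upper and lower limits of a trajectory is the fluctuation method [16], and the sublinearity of the SIS equations has been exploited since [1]. The notion of flatness in Section 4 is a variant of the $\varepsilon$-variation of [17].

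Sections 2 and 3 introduce the model, the controller and the rotation. Section 4 proves termination, and Section 5 counts the updates. Section 6 discusses design, robustness and other networks, and Section 7 concludes.

*(Notation and convention):* We write $\psi(x)=x/(1-x)$. For a positive function $f$ on an interval $I$, we set
$$\operatorname{osc}_I f=\log\big(\sup\nolimits_I f/\inf\nolimits_I f\big).$$
Intervals may be unbounded, empty or single points.

## 2. System description and control objective

### 2.1. Deterministic SIS model

Consider nodes $1,\dots,n$, and let $x_i(t)\in[0,1]$ be the infected fraction of node $i$. Let $\delta_i>0$ be its baseline recovery rate, and let $\beta_{ji}\ge0$ be the baseline infection rate from $j$ to $i$. The edges of the graph are the pairs with $\beta_{ji}>0$. We assume only that every node has an in-neighbor, which may be the node itself. As in [7], the controlled dynamics are
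$$
\dot x_i=-(\delta_i+u_i)x_i+(1-x_i)\sum_j(\beta_{ji}-v_{ji})x_j, \tag{1}
$$
where $u_i\ge0$ represents treatment and $v_{ji}\in[0,\beta_{ji}]$ represents contact restrictions.

### 2.2. Control objective

Given finitely many vectors $w_r\in\{0,1\}^n$ and thresholds $\theta_r>0$, the containment objective of [7] is
$$
w_r^{\mathsf T}x(t)\le\theta_r\quad\text{for all } r\text{ and all sufficiently large }t. \tag{2}
$$
We ask, in addition, that the inputs change only finitely many times.

## 3. Event-triggered control

Let $h_i(x)=\sigma_ix+\eta_i$, with $\sigma_i,\eta_i\in(0,1)$. The triggering times of node $i$ are $t_0^i=0$ and
$$
t^i_{\ell+1}=\inf\{t>t^i_\ell:\ |x_i(t)-x_i(t^i_\ell)|\ge h_i(x_i(t))\}.
$$
The finite times $t^i_\ell$ with $\ell\ge1$ are its *updates*. Its *held value* is $\hat x_i(t)=x_i(t^i_\ell)$ on $[t^i_\ell,t^i_{\ell+1})$. The controller of [7] is
$$u_i=k_i\hat x_i,\qquad v_{ij}=l_{ij}\hat x_i.$$
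We call the gains *admissible* if $k_i\ge0$ and $0\le l_{ij}\le\beta_{ij}$, and we assume this throughout. With $d_i(c)=\delta_i+k_ic$, the closed loop is
$$
\dot x_i=-d_i(\hat x_i)x_i+(1-x_i)F_i,\qquad F_i=\sum_j(\beta_{ji}-l_{ji}\hat x_j)x_j. \tag{3}
$$
The cube $[0,1]^n$ is invariant. Velocities are bounded and each update requires a move of at least $\eta_i$, so solutions exist for all time and are piecewise smooth.

For $\sigma\in(0,1)$, define
$$
a=-\log(1-\sigma),\qquad b=\log(1+\sigma),\qquad L=a+b.
$$
Then $a>b>0$. We call $\sigma$ *resonant* if $a/b$ is rational.

Our starting point is the identity $h(x)-h(\hat x)=\sigma(x-\hat x)$, which gives
$$
|x-\hat x|<h(x)\iff -b<\log h(x)-\log h(\hat x)<a. \tag{4}
$$
Call a real sequence a *walk* if all its increments belong to $\{a,-b\}$. Its *width* is its supremum minus its infimum. By (4), the values $\log h_i(x_i(t^i_\ell))$ form a walk, whatever the other nodes do. Moreover, $a\equiv-b\pmod L$. Modulo $L$, a tightening and a relaxation are therefore the same rotation.

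For $0<g<L$, let $Q_\sigma(g)$ be the least $Q$ such that every walk with $Q$ terms has width greater than $L-g$. We set $Q_\sigma(g)=\infty$ if there is no such $Q$.

**Proposition 1.**

(i) Always $Q_\sigma(g)>L/g$. If $\sigma$ is resonant, there is an infinite walk of width less than $L$.

(ii) If $\sigma$ is nonresonant, then $Q_\sigma(g)<\infty$ for every $g$. If, moreover, there are $c,\kappa>0$ with
$$
\operatorname{dist}(qa/L,\mathbb Z)\ge cq^{-\kappa}\quad\text{for all integers }q\ge1, \tag{5}
$$
then $Q_\sigma(g)\le c^{-1}(2L/g)^\kappa$.

(iii) Every rational $\sigma\in(0,1)$ is nonresonant and satisfies (5) for some $c,\kappa>0$.

Conversely, a node with high gain can follow any walk of width less than $L$.

**Proposition 2.** For every $\sigma\in(0,1)$ there is $c_0>0$ with the following property. Let $0<g<L$ and $0<\nu\le c_0g$, and take a finite or infinite walk of width at most $L-g$. Suppose that
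$$
\sigma_i=\sigma,\quad \eta_i\le\nu/2,\quad \delta_i=1,\quad k_i=1/\nu,\quad \beta_{ii}=2,\quad \sum_{j\ne i}\beta_{ji}\le\nu^2 .
$$
Then, for all $x_i(0)$ in a nonempty open interval and any choice of the remaining data, node $i$ makes one update for each increment of the walk. While it does so, its inter-event times are at most $1/(c_0g)$, and
$$\nu/4\le x_i\le2\nu/(1-\sigma)\le1/4.$$

The proofs are given in Appendices A and B.

## 4. Termination analysis

The following theorem is our main result.

**Theorem 1.** Consider the closed loop (3).

(i) Suppose that no $\sigma_i$ is resonant. Then, for every network, all admissible gains, all $\eta_i\in(0,1)$ and every $x(0)\in[0,1]^n$, the total number of updates is finite. Moreover, $x(t)$ converges to an equilibrium of (1) under the final inputs.

(ii) Suppose that $\sigma_i$ is resonant for some $i$. Then, on every graph with a self-loop at $i$, there are rates, admissible gains, thresholds $\eta_j$ and a nonempty open set of initial states for which node $i$ updates forever, with bounded inter-event times.

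The idea behind (i) is as follows. A node that updates many times must sweep an interval of length almost $L$ in the coordinate $\log h_i$. By (4), its held value at the top of this sweep is then at least its held value at the bottom, up to a small error. The recovery input therefore cannot be driving the sweep, and the node passes on a smaller oscillation than it receives. This cannot be true of the node with the largest oscillation.

We prove a uniform version of this argument that also allows imperfect implementations. Let $x$ be locally absolutely continuous on an interval $J$. Let $\hat x$ be right-continuous and piecewise constant, with locally finitely many jumps, which we again call updates. The pair is an *$\epsilon$-solution* if the following hold for every $i$:

- **(E1)** $\dot x_i=-d_i(\hat x_i)x_i+(1-x_i)\tilde F_i$ almost everywhere, where $\tilde F_i=e^{\omega_i(t)}F_i$ and $|\omega_i(t)|\le\epsilon$.
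- **(E2)** $|x_i-\hat x_i|\le h_i(x_i)+\epsilon$ at all times.
- **(E3)** At each update $t$, both $|x_i(t)-\hat x_i(t^-)|\ge h_i(x_i(t))-\epsilon$ and $|x_i(t)-\hat x_i(t)|\le\epsilon$.

Solutions of (3) are $\epsilon$-solutions for every $\epsilon\ge0$.

**Theorem 2.** Let $\Sigma$ be a finite set of nonresonant numbers, and let $0<\xi\le1/4$. There are $\epsilon>0$ and $N<\infty$, depending only on $\Sigma$ and $\xi$, with the following property. Take any network, admissible gains and triggers with $\sigma_i\in\Sigma$. If an $\epsilon$-solution satisfies $x_i,\hat x_i\in[\xi,1-\xi]$ on $J$ for all $i$, then each node updates at most $N$ times in $J$.

**Remark 1.** The dependence on $\xi$ cannot be removed, by Propositions 1(i) and 2.

### 4.1. Proof of Theorem 2

We first translate Proposition 1 back to the original coordinate.

**Lemma 1.** Let $\sigma_i$ be nonresonant and let $\gamma>0$. There is an integer $Q=Q(\sigma_i,\gamma)$ such that, if $x_i\in[m,M]\subseteq[0,1]$ at $Q$ consecutive updates, then
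$$
m+h_i(m)\le M-h_i(M)+\gamma. \tag{6}
$$
This holds for solutions of (3). It also holds for $\epsilon$-solutions with $x_i\ge\xi$, provided that $\epsilon$ is small enough in terms of $\sigma_i,\gamma,\xi$.

*Proof.* Drop the index $i$. Choose $g\in(0,L)$ with $2(e^g-1)\le\sigma\gamma$, and let $Q=Q_\sigma(g/2)$. We claim that
$$
\log\big(h(M)/h(m)\big)>L-g. \tag{7}
$$
For solutions of (3), this follows from (4).

For an $\epsilon$-solution, let $x,x'$ be the states at two consecutive updates. By (E2) and (E3), $|x'-x|$ is within $2\epsilon$ of $h(x')$. Hence $h(x)$ is within $2\sigma\epsilon$ of $(1\mp\sigma)h(x')$. Since $h(x)\ge\sigma\xi$, the increment of $\log h$ is within $4\epsilon/\xi$ of $a$ or $-b$, provided that $\epsilon\le\xi/4$. Thus (7) holds if also $4Q\epsilon/\xi\le g/2$.

Finally, $h(m+h(m))=(1+\sigma)h(m)$ and $h(M-h(M))=(1-\sigma)h(M)$. By (7), the first quantity exceeds the second by less than $2(e^g-1)\le\sigma\gamma$. Since $h$ has slope $\sigma$, this gives (6). $\square$

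For the rest of this subsection, set
$$
s=\xi\min\Sigma,\qquad \gamma=s\xi/100,
$$
so that $h_i(x_i)\ge s$. Fix $Q$ and $0<\epsilon\le\gamma$ such that Lemma 1 applies to every member of $\Sigma$.

Define the *outputs* of node $i$ by
$$
y_{i,\lambda}=(1-\lambda\hat x_i)x_i,\qquad \lambda\in[0,1].
$$
They take values in $[\xi^2,1]$, and each $F_i$ is a positive linear combination of outputs. Call a positive function *$(\rho,K)$-flat* if its domain can be partitioned into at most $K$ intervals, on each of which its oscillation is at most $\rho$.

The next lemma removes the dependence on the network.

**Lemma 2.** A positive linear combination of $(\rho,K)$-flat functions with values in $[\xi^2,1]$ is $(\rho+\gamma,K')$-flat, where $K'=1+K/(\gamma\xi^2)$.

*Proof.* We may take the combination to be $f=\sum_jp_jf_j$ with $\sum_jp_j=1$. Replace $f_j$ by its infimum on each interval of its partition, obtaining a step function $g_j$. Then $g=\sum_jp_jg_j$ satisfies $\xi^2\le g\le f\le e^\rho g$.

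The total variation of $g$ is at most $K$, so that of $\log g$ is at most $K/\xi^2$. Go through the steps of $g$ in order, and start a new interval whenever including the next step would make $\operatorname{osc}g$ exceed $\gamma$. Each new start uses more than $\gamma$ of the variation of $\log g$. This yields at most $K'$ intervals, and $\operatorname{osc}f\le\rho+\gamma$ on each. $\square$

The key step is that a single node reduces oscillation by a fixed amount.

**Lemma 3.** There is $K_0=K_0(\Sigma,\xi)$ such that the following hold whenever $I\subseteq J$ is an interval, $\rho\ge s$ and $\operatorname{osc}_I\tilde F_i\le\rho$.

(i) Every output of node $i$ is $(\rho-s\xi,K_0)$-flat on $I$.

(ii) If $\rho\le3s$, node $i$ updates at most $K_0$ times in $I$.

*Proof.* Drop the index $i$, and let $F_-$ and $F_+$ be the infimum and supremum of $\tilde F$ on $I$. By (E1),
$$
\dot x=(1-x)\big(\tilde F-d(\hat x)\psi(x)\big).
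$$
We use two observations.

*(a) Monotone parts.* Suppose that $x$ is monotone on a subinterval. The states at consecutive updates differ by at least $s-2\epsilon\ge s/2$, so the subinterval contains at most $1+2/s$ updates. It can therefore be cut into a number of pieces, bounded in terms of $s$ and $\xi$, on which $\hat x$ is constant and $\operatorname{osc}x\le\gamma$. On these pieces every output has oscillation at most $\gamma\le\rho-s\xi$.

*(b) Trapping.* Let $G_-\le G_+$ be continuous increasing functions on $[\xi,1-\xi]$, and suppose that
$$G_-(x)\le d(\hat x)\psi(x)\le G_+(x)$$
on a subinterval. Then $x$ decreases in the region $\{G_->F_+\}$ and increases in the region $\{G_+<F_-\}$. These regions are disjoint, relatively open, upper and lower segments of $[\xi,1-\xi]$, so neither can be entered from outside. The subinterval thus splits into an initial part on which $x$ is monotone and a final part spent outside both regions. If $m$ and $M$ are the infimum and supremum of $x$ on the final part, then
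$$
G_-(M)\le e^\rho G_+(m). \tag{8}
$$

By (E2), we can apply (b) on $I$ with
$$
G_-(x)=d\big(\max\{\xi,\,x-h(x)-\epsilon\}\big)\psi(x),\qquad G_+(x)=d\big(x+h(x)+\epsilon\big)\psi(x).
$$
Observation (a) handles the initial part. Let $I'$ be the final part.

*Case 1: $I'$ contains fewer than $Q$ updates.* The count in (ii) is then bounded. For (i), cut $I'$ at the updates. On a piece where $\hat x=c$, apply (b) again with $G_\pm=d(c)\psi$. After a monotone part, (8) gives $\operatorname{osc}\psi(x)\le\rho$. Since $d\log x=(1-x)\,d\log\psi(x)$, every output there has oscillation
$$\operatorname{osc}x\le(1-\xi)\rho\le\rho-s\xi .$$

*Case 2: $I'$ contains at least $Q$ updates.* Let $m$ and $M$ be the infimum and supremum of $x$ on $I'$, so that (6) holds. Put $c=\max\{\xi,M-h(M)-\epsilon\}$. Then $m+h(m)+\epsilon\le c+3\gamma$ and $d(c+3\gamma)\le(1+3\gamma/\xi)d(c)$. Hence (8) gives
$$
\Psi:=\log\frac{\psi(M)}{\psi(m)}\le\rho+\frac{3\gamma}{\xi}. \tag{9}
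$$
By (6), $M-m\ge2s-\gamma$. Since $(\log\psi)'\ge4$, (9) forces $\rho>3s$. This completes the proof of (ii).

For (i), treat the part of $I'$ before its first update as in Case 1. From that update on, $\hat x\in[m-\epsilon,M+\epsilon]$. Let $p$ be the point of $[m,M]$ nearest to $\hat x$. Then $|x-p|\le h(x)+\epsilon$, and replacing $\hat x$ by $p$ changes the logarithm of any output by at most $\epsilon/\xi$.

Take two instants, with values $(x,p)$ and $(x',p')$, and let
$$
R_\lambda=\log\frac{(1-\lambda p)x}{(1-\lambda p')x'}.
$$
This is monotone in $\lambda$, so it suffices to bound $R_0$ and $R_1$. We use $\log(u/v)\ge u-v$ for $0<v\le u\le1$. First,
$$
\Psi-R_0\ge\log\frac{1-m}{1-M}\ge M-m\ge s.
$$
Second,
$$
\begin{aligned}
\Psi-R_1&=\log\frac Mx+\log\frac{x'}m+\log\frac{1-m}{1-p}+\log\frac{1-p'}{1-M}\\
&\ge2(M-m)-(x-p)-(p'-x')\\
&\ge(M-m)-h(M)-\epsilon\\
&\ge s-2\gamma.
\end{aligned}
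$$
The third line uses $p'-x'\le M-m$, and the last uses (6). Together with (9), this bounds the oscillation of every output by
$$
\rho+\frac{3\gamma}{\xi}-s+2\gamma+\frac{2\epsilon}{\xi}\le\rho-s\xi .
$$

In both cases, the number of pieces is bounded in terms of $Q$, $s$ and $\xi$. $\square$

*Proof of Theorem 2.* Suppose that all outputs of all nodes are $(\rho,K)$-flat on $J$, with $\rho\ge s$. By Lemma 2 and (E1), every $\tilde F_i$ is $(\rho+3\gamma,K')$-flat. Applying Lemma 3(i) on each piece shows that all outputs are $(\rho-s\xi/2,\,K'K_0)$-flat.

To begin with, all outputs are $(2\log(1/\xi),1)$-flat. After at most $\lceil4\log(1/\xi)/(s\xi)\rceil$ repetitions of the above step, they are $(s,K)$-flat for some $K$ that depends only on $\Sigma$ and $\xi$. Every $\tilde F_i$ is then $(3s,K')$-flat. By Lemma 3(ii), each node updates at most $N=K'K_0$ times. $\square$

### 4.2. Proof of Theorem 1

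Part (ii) follows by applying Proposition 2 to the infinite walk of Proposition 1(i). For part (i), the remaining difficulty is that a node might come arbitrarily close to extinction between outbreaks.

*Step 1: Reduction.* Let $m_i=\liminf_{t\to\infty}x_i(t)$ and $M_i=\limsup_{t\to\infty}x_i(t)$. Since $\delta_i>0$ and $F_i$ is bounded, $M_i<1$. Call a node *active* if it updates infinitely often. Applying Lemma 1 at late times and letting $\gamma\to0$ gives
$$
m_i+h_i(m_i)\le M_i-h_i(M_i)\quad\text{for every active }i. \tag{10}
$$

We consider only times after the last update of every inactive node $j$. Its inputs are then constant. We absorb them into $\delta_j$ and $\beta_{ji}$, and set $k_j=l_{ji}=0$. The held values of active nodes are eventually bounded away from $1$. Thus there is $\mu>0$ such that, at all late times,
$$
\beta_{ji}-l_{ji}\hat x_j\ge\mu\beta_{ji}\quad\text{for all }i,j. \tag{11}
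$$

*Step 2: The set $Z=\{i:m_i=0<M_i\}$ is empty.* Suppose otherwise, and let $i\in Z$. No $j$ with $\beta_{ji}>0$ has $m_j>0$, since (11) would then bound $F_i$, and hence $x_i$, away from zero. Therefore $\limsup F_i\le\sum_{j\in Z}\beta_{ji}M_j$. We claim that
$$
d_i(\eta_i)\psi(M_i)\le\sum_{j\in Z}\beta_{ji}M_j. \tag{12}
$$
If $i$ is inactive, $d_i$ is constant. If $i$ is active and $x_i\ge M_i-\tau$, then (10) gives
$$\hat x_i\ge x_i-h_i(x_i)\ge\eta_i-\tau.$$
In either case, if (12) failed, then for small $\tau>0$ the derivative $\dot x_i$ would be below a negative constant at all late times with $x_i\ge M_i-\tau$. This contradicts the definition of $M_i$.

Put $p_j=\psi(M_j)$. For $j\in Z$ with $\beta_{ji}>0$, we have
$$
\beta_{ji}M_j=\beta_{ji}(1-M_j)p_j<(\beta_{ji}-l_{ji}\eta_j)p_j.
$$
Indeed, either $l_{ji}=0$, or $j$ is active and $\eta_j<M_j$ by (10). By (12), at least one such $j$ exists. Hence
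$$
d_i(\eta_i)p_i<\sum_{j\in Z}(\beta_{ji}-l_{ji}\eta_j)p_j\quad\text{for all }i\in Z. \tag{13}
$$

A positive coordinate stays positive. We can therefore fix a late time $T$ such that $x_j(T)>\tau p_j$ for all $j\in Z$ and all small $\tau>0$. Since $m_j=0$ on $Z$, there is a first time $t>T$ at which $x_i(t)=\tau p_i$ for some $i\in Z$. At that time, $\dot x_i(t^-)\le0$.

The trigger ensures that $\hat x_j(t^-)\le\eta_j+2x_j(t)$ for every $j$. For $j\in Z$ and small $\tau$, it follows that
$$
\big(\beta_{ji}-l_{ji}\hat x_j(t^-)\big)x_j(t)\ge\big(\beta_{ji}-l_{ji}\eta_j-2l_{ji}\sqrt\tau\big)\tau p_j.
$$
This is immediate if $x_j(t)\le\sqrt\tau$. Otherwise, (11) shows that the left side is at least $\mu\beta_{ji}\sqrt\tau\ge\beta_{ji}\tau p_j$. Consequently,
$$
\frac{\dot x_i(t^-)}{\tau}\ge-d_i(\eta_i)p_i+\sum_{j\in Z}(\beta_{ji}-l_{ji}\eta_j)p_j-O(\sqrt\tau).
$$
By (13), the right side is positive for small $\tau$, a contradiction.

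*Step 3: Termination.* Let $P=\{i:m_i>0\}$. By Step 2, the states outside $P$ tend to zero, so these nodes are inactive.

Every $i\in P$ has an in-neighbor in $P$, since otherwise $F_i\to0$ and $x_i\to0$. By (11), the contribution of $P$ to $F_i$ is eventually bounded away from zero, while the remaining contribution tends to zero.

Choose $\xi\in(0,1/4]$ with $\xi<m_i$ and $M_i<1-\xi$ for all $i\in P$. For the inactive nodes of $P$, move the held value to the nearest point of $[\xi,1-\xi]$. This preserves (E2) at late times, and it does not affect the dynamics because their gains are zero. For every $\epsilon>0$, the restriction to $P$ is then an $\epsilon$-solution on some half-line, with all states and held values in $[\xi,1-\xi]$. By Theorem 2, no node is active.

*Step 4: Convergence.* All inputs have now been absorbed into the rates. The argument for (12) and its mirror image give
$$
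\delta_i\psi(M_i)\le\sum_j\beta_{ji}M_j,\qquad \delta_i\psi(m_i)\ge\sum_j\beta_{ji}m_j\qquad(i\in P).
$$
If $P$ is nonempty, choose $i\in P$ maximizing $R=M_i/m_i$. Then $\psi(M_i)\le R\psi(m_i)$, which means $1-m_i\le1-M_i$. Hence $R=1$. Thus $x(t)$ converges, and its limit is an equilibrium of the final autonomous system. $\square$

## 5. Counting the updates

The constant obtained in Theorem 2 is very large. When all nodes use the same relative trigger and operate on comparable time scales, the count is governed by $Q_\sigma$, just as for a single population.

**Theorem 3.** Let $\sigma$ be nonresonant. There are $c,C>0$, depending only on $\sigma$, such that the following hold.

(i) Let $\Gamma\ge1$ and $0<\xi\le1/4$. Suppose that $\sigma_i=\sigma$ and $\eta_i\le c\xi^2/\Gamma$ for all $i$. Suppose also that a solution of (3) satisfies, for all $i$ and all $t\in[0,T]$,
$$
\xi\le x_i(t)\le\tfrac14,\qquad d_i(\hat x_i(t))\le\Gamma\min_r\sum_j\beta_{jr}.
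$$
Then each node updates at most $C\,Q_\sigma(c\xi/\Gamma)$ times in $[0,T]$.

(ii) For $\Gamma=2/(1-\sigma)$ and all sufficiently small $\xi$, some single-node instance satisfying these hypotheses makes at least $Q_\sigma(C\xi)-2$ updates.

The proof compares a trajectory with its own time shifts and is given in Appendix C.

**Remark 2 (On the selection of $\sigma$).** Fix $\Gamma\ge2/(1-\sigma)$. By Proposition 1, the worst-case count in Theorem 3 is at least of order $1/\xi$ for every nonresonant $\sigma$. It has exactly this order when $a/L$ is badly approximable, that is, when (5) holds with $\kappa=1$. For every rational $\sigma$, it is bounded by a power of $1/\xi$.

## 6. Some discussions on the results

### 6.1. On achieving the control objective

**Corollary 1.** Let $\bar x\in(0,1)^n$ satisfy $w_r^{\mathsf T}\bar x<\theta_r$ for all $r$. Choose rational $\sigma_i\in(0,1)$ and $0<\eta_i<(1-\sigma_i)\bar x_i$, and take $k_i$ large enough that
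$$
d_i\big(\bar x_i-h_i(\bar x_i)\big)\,\bar x_i\ge(1-\bar x_i)\sum_j\beta_{ji}\bar x_j .
$$
Then, for any admissible $l_{ij}$ and any initial state, (2) is achieved with finitely many updates.

*Proof.* Let $x^*$ and $\hat x^*$ be the limits given by Theorem 1. Suppose that $R=\max_jx_j^*/\bar x_j$ exceeds $1$ and is attained at $i$. Since $\hat x_i^*\ge x_i^*-h_i(x_i^*)\ge\bar x_i-h_i(\bar x_i)$, we get
$$
d_i(\hat x_i^*)x_i^*\ge R(1-\bar x_i)\sum_j\beta_{ji}\bar x_j>(1-x_i^*)\sum_j\beta_{ji}x_j^*.
$$
This contradicts the equilibrium equation. Hence $x^*\le\bar x$, and (2) follows. $\square$

The stability analysis of [7] uses the trigger only through the inequality $|x_i-\hat x_i|\le h_i(x_i)$. Its guarantees are therefore preserved when each $\sigma_i$ is rounded down to a positive rational number, and Theorem 1 then adds termination.

### 6.2. On imperfect implementations and varying rates

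Suppose that each node checks its trigger with period $\tau_1$, using data delayed by at most $\tau_2$, and that $|\dot x_i|\le S$. The latest datum then differs from the current state by at most $S(\tau_1+\tau_2)$. Hence (E2) and (E3) hold with $\epsilon=2S(\tau_1+\tau_2)$, and Theorem 2 applies to periodic, delayed monitoring when this quantity is small enough.

An error of at most $\epsilon$ in $\sigma_i$ is covered in the same way. Thus, for a fixed $\xi$, termination does not require $\sigma_i$ to be set with infinite precision.

Theorems 1(i), 2 and 3(i) also hold for the saturated input $u_i=\min\{k_i\hat x_i,\bar u_i\}$. Their proofs use only that $d_i$ is positive, continuous and nondecreasing, and that $d_i(c)/c$ is nonincreasing.

If the infection rates change, the count is controlled by the amount of change, regardless of the elapsed time.

**Corollary 2.** Multiply each coefficient $\beta_{ji}-l_{ji}\hat x_j$ in (3) by $e^{\omega_{ji}(t)}$, where $\omega_{ji}$ is absolutely continuous. Let $\Sigma,\xi,\epsilon,N$ be as in Theorem 2. Suppose that $\sigma_i\in\Sigma$ for all $i$ and that $x(t)\in[\xi,1-\xi]^n$ on $[0,T]$. Then the number of updates of each node in $[0,T]$ is at most
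$$
(N+1)\Big(1+\frac1\epsilon\int_0^T\max_{i,j}|\dot\omega_{ji}(t)|\,dt\Big).
$$

*Proof.* Cut $[0,T]$ whenever the integral has grown by $\epsilon$. On each piece, absorb the initial value of $e^{\omega_{ji}}$ into $\beta_{ji}$ and $l_{ji}$. The trajectory is then an $\epsilon$-solution, and Theorem 2 applies. We allow one more update for each cut. $\square$

### 6.3. On networks other than SIS

The same mechanism removes limit cycles from a general class of level-triggered networks, at any feedback gain.

**Theorem 4.** Let $\dot x_i=f_i(x,\hat x_i)$ on $\mathbb R^n$, where each $f_i$ is continuously differentiable and, for some $\mu>0$,
$$
\frac{\partial f_i}{\partial x_i}+\sum_{j\ne i}\Big|\frac{\partial f_i}{\partial x_j}\Big|\le-\mu,\qquad \frac{\partial f_i}{\partial\hat x_i}\le0
$$
everywhere. Let $\hat x(0)=x(0)$, and reset $\hat x_i$ to $x_i$ whenever $x_i-\hat x_i$ reaches $a_i>0$ or $-b_i<0$. If every $a_i/b_i$ is irrational, then every solution converges and has finitely many updates.

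*Proof.* By the mean value theorem,
$$
x_i-x_i'=\|x-x'\|_\infty,\ \ c\ge c'\quad\Longrightarrow\quad f_i(x,c)-f_i(x',c')\le-\mu\|x-x'\|_\infty. \tag{14}
$$
A large $x_i$ has the same sign as $\hat x_i$. Comparing with $(0,0)$ in (14) therefore shows that solutions are bounded. In particular, updates do not accumulate.

Define $m_i$ and $M_i$ as in Section 4.2. Let $D=\max_j(M_j-m_j)$ be attained at $i$, and suppose that $D>0$. There are times tending to infinity along which $x_i\to M_i$ and $\dot x_i\ge0$, and others along which $x_i\to m_i$ and $\dot x_i\le0$. Passing to subsequences gives limits $(x,c)$ and $(x',c')$ of $(x(t),\hat x_i(t))$ with
$$
f_i(x,c)\ge0\ge f_i(x',c'),\qquad x_i-x_i'=\|x-x'\|_\infty=D.
$$
If node $i$ stops updating, then $c=c'$. Otherwise, every tail of its sequence of samples is dense modulo $a_i+b_i$, so $D\ge a_i+b_i$. In that case,
$$c\ge M_i-a_i\ge m_i+b_i\ge c'.$$
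Both cases contradict (14). Hence $x(t)$ converges, which permits only finitely many updates. $\square$

## 7. Conclusions and future works

We showed that the event-triggered SIS controller of [7] terminates for all networks, admissible gains and initial states exactly when its relative triggering gains are nonresonant. When prevalence stays away from $0$ and $1$, the number of updates per node has a bound that does not depend on the network.

Three questions remain open.

- Can the constant in Theorem 2 be made polynomial in $1/\xi$ for heterogeneous rational triggers and arbitrary time scales?
- Does termination persist in models with latency or waning immunity, where a node is no longer a first-order system?
- Our robustness statement covers only small delays. What is the largest delay compatible with termination?

## Appendix A. Proof of Proposition 1

(i) Suppose that a segment of the orbit $0,a,2a,\dots$ in $\mathbb R/L\mathbb Z$ misses an open arc of length $g$. Cutting the circle at that arc lifts the segment to an interval of length $L-g$. The increments of the lift are congruent to $a$ modulo $L$ and have absolute value less than $L$. They therefore equal $a$ or $-b$, and the lift is a walk.

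Any $\lfloor L/g\rfloor$ points miss such an arc, so $Q_\sigma(g)>L/g$. If $\sigma$ is resonant, the entire orbit is a finite set and misses some arc.

(ii) Let $p/q$ be a continued-fraction convergent of the irrational number $\alpha=a/L$. Then $\gcd(p,q)=1$ and $|\alpha-p/q|<q^{-2}$. The points $j\alpha$, for $0\le j<q$, are displaced from the points $jp/q$ by less than $1/q$, all in the same direction. They thus meet every open arc of length $2/q$ in $\mathbb R/\mathbb Z$.

A walk of width at most $L-g$ misses an open arc of length $g$ modulo $L$. Hence $Q_\sigma(g)\le q$ whenever $q\ge2L/g$.

Take the first such denominator $q$, and let $q'<2L/g$ be the preceding one. The standard inequality $\operatorname{dist}(q'\alpha,\mathbb Z)<1/q$, together with (5), gives $q<c^{-1}(2L/g)^\kappa$.

(iii) Let $\sigma=u/v$ in lowest terms. If $a/b=p/q$ with positive integers $p,q$, then
$$(v-u)^q(v+u)^p=v^{p+q}.$$
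A prime factor of $v$ divides the right side but not the left. Thus $\sigma$ is nonresonant.

For (5), we use the following case of the Baker–Feldman theorem [18, Theorem 3.1]. For fixed positive rationals $r_1,r_2$, there is $\kappa>0$ such that every nonzero number $n_1\log r_1+n_2\log r_2$, with integers $|n_1|,|n_2|\le H$ and $H\ge2$, has absolute value greater than $H^{-\kappa}$.

If $p$ is the integer nearest to $qa/L$, then $0\le p\le q$, and
$$
\operatorname{dist}(qa/L,\mathbb Z)=\frac{|(q-p)a-pb|}{L}>\frac{(2q)^{-\kappa}}{L}.\qquad\square
$$

## Appendix B. Proof of Proposition 2

Put $X=x_i/\nu$, $\hat X=\hat x_i/\nu$ and $H=\eta_i/\nu\le1/2$. Define
$$
\zeta(X)=\log\frac{\sigma X+H}{\sigma+H}.
$$
By (4), an update occurs exactly when $\zeta(X)-\zeta(\hat X)$ reaches $a$ or $-b$. The range $-b\le\zeta\le a$ corresponds to
$$
\frac14\le\frac{1-H}{1+\sigma}\le X\le\frac{1+H}{1-\sigma}\le\frac2{1-\sigma}.
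$$
On this range $\zeta'\le4$. While $X$ and $\hat X$ lie in it, (3) gives
$$
\Big|\frac{\dot X}{X}-(1-\hat X)\Big|\le2x_i+2\hat x_i+\frac{\nu^2}{x_i}\le\frac{12\nu}{1-\sigma}. \tag{15}
$$
Choose $c_0$ so small that the right side is at most $g/32$ and that $2\nu/(1-\sigma)\le1/4$.

Translate the walk into $[-b+g/4,\,a-g/4]$. The possible translations form an interval of length at least $g/2$. Choose $x_i(0)$ so that $\zeta(X(0))$ is the first term of the translated walk.

A term followed by the increment $a$ is at most $-g/4$. A term followed by $-b$ is at least $g/4$. Since $\zeta(1)=0$ and $\zeta'\le4$, holding such a term gives $1-\hat X\ge g/16$ or $1-\hat X\le-g/16$, respectively.

By (15), $\log X$ then moves toward the next term at speed at least $g/32$. It arrives within time $(32/g)\log(8/(1-\sigma))$ and triggers the next update. Induction completes the proof, after decreasing $c_0$ if necessary. $\square$

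## Appendix C. Proof of Theorem 3

(i) Set
$$
B=\min_r\sum_j\beta_{jr},\qquad g_0=\frac{\min\{L,1\}\,\xi}{16\Gamma},\qquad \sigma'=\sigma+\frac{\max_i\eta_i}{\xi},\qquad L'=\log\frac{1+\sigma'}{1-\sigma'}.
$$
Since $\sigma'-\sigma\le c\xi/\Gamma$, a sufficiently small $c=c(\sigma)$ ensures that $\sigma'<1$, $L'\le L+g_0/2$ and $c\xi/\Gamma\le g_0/2$. The trigger gives
$$
(1-\sigma')x_j\le\hat x_j\le(1+\sigma')x_j\le\tfrac12, \tag{16}
$$
and hence $F_i\ge B\xi/2$.

Fix a shift $\tau>0$, and define, for $0\le t\le T-\tau$,
$$
W(t)=\max_j\big|\log x_j(t+\tau)-\log x_j(t)\big|.
$$
This function is Lipschitz, and almost everywhere its derivative equals that of a maximizing term.

Consider such an instant at which $W\ge L'-g_0$. Name the two states $x$ and $x'$ so that $x_i=e^Wx_i'$ at a maximizing node $i$, and use primes for all quantities belonging to $x'$. Put $g=\max\{L'-W,0\}$. Then $g\le g_0$ and $W\ge L/2$.

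We first compare outputs. For any $j$, put $u=(1+\sigma')x_j'\le1/2$ and $v=(1-\sigma')x_j$.

- If $v>u$, then $\hat x_j\ge\hat x_j'$ by (16), so $y_{j,\lambda}\le e^Wy'_{j,\lambda}$.
- If $v\le u$, we use the fact that $r\mapsto(1-\lambda r)r$ increases on $[0,1/2]$ to get
$$
y_{j,\lambda}\le\frac{(1-\lambda v)v}{1-\sigma'}\le\frac{(1-\lambda u)u}{1-\sigma'}\le e^{L'}y'_{j,\lambda}.
$$

Thus $F_i\le e^{W+g}F_i'$. Next, (16) gives $\hat x_i\ge e^{-g}\hat x_i'$, so
$$
d_i(\hat x_i')-d_i(\hat x_i)\le g\Gamma B\le\frac{2g\Gamma}{\xi}F_i'.
$$
Using (3) and $e^g-1\le2g$, we obtain
$$
\begin{aligned}
\dot W&\le\frac{2g\Gamma}{\xi}F_i'+\frac{F_i'}{x_i'}\big[(1-x_i)e^g-(1-x_i')\big]\\
&\le F_i'\Big[\frac{4\Gamma g_0}{\xi}-(e^W-1)\Big]\\
&\le-\frac{B\xi}{4}(e^W-1).
\end{aligned}
$$
The last step uses $4\Gamma g_0/\xi\le L/4\le W/2$.

It follows that $\log(1-e^{-W})$ decreases at rate at least $B\xi/4$ while $W\ge L'-g_0$. Hence $W(t)\le L'-g_0\le L-g_0/2$ for all
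$$
t\ge T_0:=\frac4{B\xi}\log\frac1{1-e^{-L/2}}.
$$
Since $\tau$ was arbitrary, on $[T_0,T]$ every node satisfies
$$\operatorname{osc}h_i(x_i)\le\operatorname{osc}x_i\le L-g_0/2.$$
By (4), it makes fewer than $Q_\sigma(g_0/2)\le Q_\sigma(c\xi/\Gamma)$ updates there.

It remains to count the updates before $T_0$. The function $\log x_i$ decreases at rate at most $\Gamma B$, so its total variation on $[0,\min\{T,T_0\}]$ is at most
$$
2\Gamma BT_0+\log(1/\xi)=O_\sigma(\Gamma/\xi).
$$
Each update uses at least $b$ of this variation. By Proposition 1(i), the resulting count is $O_\sigma\big(Q_\sigma(c\xi/\Gamma)\big)$.

(ii) Put $\nu=4\xi$ and $g=\nu/c_0$, with $\xi$ small enough that $g<L$. By the definition of $Q_\sigma$, there is a walk with $Q_\sigma(g)-1$ terms and width at most $L-g$. Apply Proposition 2 to a single node with $\eta_1\le\min\{\nu/2,\,c\xi^2/\Gamma\}$.

This node makes $Q_\sigma(g)-2$ updates. Up to the last of them, $\xi\le x_1\le1/4$ and
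$$d_1(\hat x_1)\le1+\frac{2}{1-\sigma}\le\Gamma\beta_{11}.$$
Since $Q_\sigma$ is nonincreasing, the claim holds for any $C\ge4/c_0$. $\square$
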